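# Heterogeneous Revision Subsumes Node Marking and Exceeds Every Weisfeiler-Leman Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The recurrent temporal revision graph network (RTRGN) of Chen et al. aggregates recursively along walks and records, with one bit, whether each node has been seen before. Its authors proved that it is strictly more expressive than Temporal-1WL. We strengthen this result without changing the model. With polynomially many layers, RTRGN is strictly more expressive than a test that marks one node, or many differently colored nodes at once, and repeatedly feeds the outcomes back as node colors. This holds for arbitrary temporal graphs. On static graphs it places RTRGN above identity-aware networks, the subgraph test PSWL, and the spectral test EPWL. We also show that the least Weisfeiler-Leman level bounding $L\ge3$ layers is exactly $L-1$, and that RTRGN decides isomorphism of subdivided temporal graphs.

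## 1 Introduction

Temporal graphs describe interactions that occur over time, such as messages between users or purchases of items. Networks for such data usually rely on neighbor aggregation, whose distinguishing power is limited by Temporal-1WL [2].

Chen et al. [1] passed this limit with heterogeneous revision. Their main theoretical result, Proposition 3 of [1], says that RTRGN simulates Temporal-1WL and also separates a pair of oscillating circular skip link graphs. It leaves open whether RTRGN simulates any stronger test on all inputs, and whether some fixed higher level of the WL hierarchy bounds it.

The natural stronger test is node marking [3], which motivated heterogeneous revision. However, RTRGN gives every visited node the same flag. When the recursion returns to a visited node, it is not told whether that node is the root. We recover this information by subtraction. A revision receives two descriptions of each neighbor, one computed with the root flagged and one without. We show that each description determines an exact count of certain subgraphs, and that the difference of the counts describes the graph with the root marked.

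We make three contributions:

- We prove that RTRGN is strictly more expressive than iterated node marking, in both the temporal graph isomorphism test and temporal link prediction.
- We find the exact WL level needed to bound each depth $L\geq 3$. In particular, no fixed level bounds RTRGN.
- We prove that RTRGN embeddings are complete invariants on subdivided temporal graphs, with depth at most twice the number of nodes on a longest path.

## 2 Preliminaries

### 2.1 Temporal Graph Modeling

A temporal graph has finitely many attributed nodes and finitely many events. An event $e$ joins two distinct nodes and has a label $\lambda(e)$, consisting of its time and attribute. Events may share endpoints or times. A static graph is a temporal graph whose events all have the same label.

We fix a finite list of evaluation times that contains all event times and ends at a later time $T$. The time preceding $t$ in this list is $t^-$.

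For a node set $S$, let $e(S,v)$ count the events between $S$ and $v$. The boundary $\partial S$ is the set of $v\notin S$ with $e(S,v)>0$. We write $S+v$ for $S\cup\{v\}$ and $e(u,v)$ for $e(\{u\},v)$. Connectivity ignores times, and connected sets are nonempty. One quantity *determines* another if equality of the first implies equality of the second, also across different graphs.

### 2.2 Recurrent Temporal Revision

With $\mathbf r^0=\mathbf 0$, the layers of RTRGN [1] are

$$\mathbf r_u^k(t,S)=\mathsf{TR}^k\Big(\{\!\!\{(\mathbf r_v^{k-1}(t,S+u),\,\Delta\mathbf h_v^{k-1}(t),\,\mathbf h_v^{k-1}(t),\,\Phi(e),\,\mathbb 1[v\in S])\}\!\!\}\Big),\tag{1}$$

$$\mathbf h_u^k(t)=\mathsf{UPDATE}^k\Big(\mathbf h_u^k(t^-),\ \mathsf{RMSG}^k\big(\mathbf h_u^{k-1}(t),\,\mathbf r_u^k(t,\varnothing),\,\{\!\!\{(\mathbf h_v^{k-1}(t),\Phi(e))\}\!\!\}\big)\Big).\tag{2}$$

Both multisets range over events $e$ joining $u$ to a node $v$: those before $t$ in (1), and those at $t$ in (2). Here $\Delta\mathbf h(t)=\mathbf h(t)-\mathbf h(t^-)$, and $\Phi(e)$ encodes $\lambda(e)$ injectively. Recurrent states start at zero.

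The base embedding $\mathbf h_u^0(t)$ includes the attribute of $u$. It is updated from $\mathbf h_u^0(t^-)$ and the multiset of $(\mathbf h_v^0(t^-),\Phi(e))$ over the events of $u$ at $t$. As in the expressiveness analysis of [1], the learnable functions are injective and neighbors are not subsampled.

### 2.3 Expressiveness of Temporal Graph Models

We use the two measures of [1].

**Definition 1** (Expressiveness). A model fails to distinguish two temporal graphs if some bijection of their nodes preserves the embeddings at all evaluation times. It fails to distinguish two candidate links if corresponding endpoints have equal embeddings at all evaluation times. We write $A\succ_{is}B$ if $A$ distinguishes every pair of graphs that $B$ does and at least one more. The relation $\succ_{lp}$ is defined likewise for links.

**Definition 2** (Temporal-1WL [2]). Starting from a coloring $c_0$, put
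$$c_{i+1}(u)=\big(c_i(u),\{\!\!\{(\lambda(e),c_i(v)) : e\text{ joins }u\text{ to }v\}\!\!\}\big).$$
The *limit color* of $u$ is the sequence $(c_i(u))_{i\ge0}$.

**Definition 3** (Temporal-$k$WL). View a temporal graph as a relational structure, with a unary relation for each attribute and a binary relation for each multiset of labels between two nodes. Temporal-$k$WL distinguishes two graphs if a sentence of $\mathsf C^{k+1}$, first-order logic with counting and $k+1$ variables, does so.

By [6], this is the $k$-dimensional WL test. The numbering is the folklore one, so $k=2$ is often called 3-WL in graph learning.

## 3 The Main Results

### 3.1 Iterated Node Marking

Let $\chi$ be a node coloring and let $x$ be a node in a connected component $C$. For a set $R\ni x$, let $\omega(x,R)$ be the limit color of $x$ when Temporal-1WL starts from $v\mapsto(\chi(v),\mathbb 1[v\in R])$.

Call $R\subseteq C$ *admissible* if $|R|\ge2$, its nodes have pairwise different colors, and $C\setminus R$ is connected with boundary $R$. Marking an admissible set gives each of its nodes a unique color in $C$. There is no bound on its size.

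**Definition 4** (Temporal-MWL). The marking test starts with the attribute coloring $\chi_0$. Using $\chi=\chi_i$ above, it computes
$$\chi_{i+1}(x)=\big(\omega(x,\{x\}),\ \{\!\!\{\omega(x,R): R\ni x\text{ admissible}\}\!\!\}\big).$$
Its output at $x$ is $(\chi_i(x))_{i\ge0}$. At each evaluation time it runs on the earlier events.

Erasing the marks from $\omega(x,\{x\})$ in the first round gives the Temporal-1WL color of $x$. That round also separates a hexagon from two triangles. Thus one round is already strictly stronger than Temporal-1WL.

### 3.2 Model Expressiveness

*Table 1: What is proved about RTRGN.*

| Question | Chen et al. [1] | This paper |
|---|---|---|
| Test it strictly dominates | Temporal-1WL | Temporal-MWL (Prop. 1) |
| Levels that fail to bound it | $k=1$ | every $k$ (Prop. 2) |
| Least level bounding $L\ge3$ layers | not addressed | $L-1$ (Prop. 2) |
| Completeness | not addressed | subdivided graphs (Prop. 3) |

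We begin with the main result. The appendices contain all proofs.

**Proposition 1.** *Consider temporal graphs whose components have at most $n$ nodes.*

1. *If $L\ge i(n+1)^2$, then $\mathbf h_x^L(T)$ determines $\chi_i(x)$.*
2. *If $n\ge16$ and $L\ge2n(n+1)^2$, then the $L$-layer RTRGN satisfies*
$$\mathrm{RTRGN}\succ_{is}\text{Temporal-MWL}\qquad\text{and}\qquad\mathrm{RTRGN}\succ_{lp}\text{Temporal-MWL}.$$

The proof counts connected sets whose boundary nodes have different colors. Let $Z(S)$ record, with multiplicities, the Temporal-1WL types of all such sets containing $S$. The recursion reaches each set in a number of ways that it does not directly observe, so $Z(S)$ is not a plain sum over walks. We compute it from linear relations between nearby values of $Z$. For a neighbor $w$ of $x$, the difference $Z(\{w\})-Z(\{x,w\})$ then isolates sets that have $x$ on their boundary.

Proposition 1 also compares RTRGN with established static tests.

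**Corollary 1.** *On connected simple static graphs, with $n$ and $L$ as in Proposition 1(2), RTRGN is strictly more expressive in the isomorphism test than PSWL with vertex-subgraph pooling [4].*

PSWL contains the root marking of ID-GNN [3]. Zhang, Zhao and Maron [5] proved that it is strictly stronger than the eigenspace projection test EPWL for the adjacency, Laplacian and normalized Laplacian matrices. RTRGN therefore dominates these as well.

Next we turn to a fixed number of layers.

**Proposition 2.** *For $L\ge2$, Temporal-$(L-1)$WL distinguishes every pair of temporal graphs that an $L$-layer RTRGN distinguishes. For $L\ge3$, Temporal-$(L-2)$WL does not.*

The upper bound spends one variable on each node of a recursion path and saves a variable at the last step. The lower bound holds because $L$ layers count $L$-cliques. Together they show that each layer after the second strictly increases expressiveness.

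Finally, we give a class on which RTRGN makes no errors. A temporal graph is *subdivided* if the following hold:

- its attributes divide the nodes into principal and auxiliary ones;
- every event joins nodes of different kinds;
- every auxiliary node has exactly two events, leading to different nodes.

**Proposition 3.** *Consider subdivided temporal graphs in which every path has at most $p$ nodes, and let $L\ge2p$. For a principal node $x$, the embedding $\mathbf h_x^L(T)$ determines the component of $x$, rooted at $x$, up to isomorphism. Hence the $L$-layer RTRGN distinguishes all non-isomorphic graphs in this class.*

Isomorphisms here preserve attributes and event labels. Inserting an auxiliary node into every event reduces general temporal graph isomorphism to this class. On it, RTRGN matches the relational pooling model that [1] presents as maximally expressive.

## 4 Related Works

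Souza et al. [2] related temporal message passing to Temporal-1WL. Gao and Ribeiro [8] compared ways of combining recurrent and graph layers, and Wałęga and Rawson [9] characterized local and global temporal message passing. Higher-order dynamic tests and architectures appear in [10]. The closest work is [1], whose Proposition 3 is, to our knowledge, the strongest earlier guarantee for RTRGN.

Among static models, path networks [11, 12] are the most similar. Graziani et al. [12] showed that path aggregation with distance information is incomparable with higher WL levels. Thus escaping a fixed level by following paths is a known phenomenon, and Proposition 2 gives its exact rate for RTRGN. Such separating examples do not give domination on all inputs, as in Proposition 1.

Identity-aware and subgraph networks [3, 4] are told which node is the root. Hierarchical individualization [13] and anonymous walks [14] reach completeness by keeping different labels for different remembered nodes. Our proof of Proposition 3 recovers such labels along a path. Remembering only an unordered set is the setting of memory logics [15].

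Two proof ideas have classical precedents. Counting subgraphs through the nodes they omit follows Kelly's lemma [16]. The recursion in Lemma 3 is modeled on the noncommutative Newton identities [17].

## 5 Conclusion

One revisit flag, combined with the embeddings of lower layers, lets RTRGN simulate iterated node marking. Each added layer also raises by one the WL level needed to bound the model.

These are statements about injective layers. The depth in Proposition 1 is far beyond practical values, and direct evaluation of the recursion is exponential in the depth. At least linear depth is necessary (Appendix B.1), while our bound is cubic. We have not settled whether deep RTRGN dominates Temporal-2WL, or whether it is complete on all temporal graphs.

## A Appendix: What a Revision Determines

A partition is *equitable* if nodes of one class have the same multiset of pairs (event label, class of the other endpoint). We use two standard facts.

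**(F1)** Limit colors form the coarsest equitable partition refining the initial coloring. On $N$ nodes, this partition is reached within $N-1$ rounds.

**(F2)** Two connected graphs that share a limit color have the same limit colors, with proportional multiplicities.

For (F2), a shared color forces the colors of its neighbors to be shared, so all colors are. Suppose each node of color $a$ has $b_{ac}$ events to color $c$. In either graph the multiplicities satisfy $n_ab_{ac}=n_cb_{ca}$, and by connectivity this fixes their ratios.

### A.1 Views

We work at time $T$ and omit it. Fix a coloring $\chi$. A *state* is a pair $(u,S)$ with $S$ connected and $u\in S$. Its *views* are $V^0(u,S)=\chi(u)$ and
$$V^{d+1}(u,S)=\Big(\chi(u),\ \{\!\!\{(\lambda(e),\,\mathbb 1[v\in S],\,V^d(v,S+v)): e\text{ joins }u\text{ to }v\}\!\!\}\Big).$$
The indicator is the *flag* of the entry. A view determines all shallower views by truncation.

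**Lemma 1.** *Suppose $\mathbf h^j_v$ determines $\chi(v)$. Then $\mathbf h_x^{j+d}$ determines $V^d(x,\{x\})$, and $\mathbf h_x^{j+d+1}$ determines*
$$\{\!\!\{(V^d(w,\{w\}),\,V^d(w,\{x,w\})): e\text{ joins }x\text{ to }w\}\!\!\}.$$

*Proof.* By injectivity of (2), $\mathbf h_u^k$ determines $\mathbf h_u^{k-1}$ and $\mathbf r_u^k(\varnothing)$. As there are no loops, (1) gives $\mathbf r_u^k(S)=\mathbf r_u^k(S+u)$ for every $S$.

We show by induction on $d$ that $(\mathbf h_u^k,\mathbf r_u^k(S))$ determines $V^d(u,S)$ for all states and all $k\ge j+d$. The embedding determines $\chi(u)$. For $d\ge1$, injectivity of (1) gives the multiset of
$$(\lambda(e),\ \mathbb 1[v\in S],\ \mathbf h_v^{k-1},\ \mathbf r_v^{k-1}(S+v)),$$
and the induction hypothesis applies to each entry. This proves the first claim.

For the second, $\mathbf r_x^{j+d+1}(\{x\})$ lists $(\mathbf h_w^{j+d},\mathbf r_w^{j+d}(\{x,w\}))$ for each event at $x$. The first member determines $V^d(w,\{w\})$, and the pair determines $V^d(w,\{x,w\})$. ∎

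**Lemma 2.** *Let $|S|=s$. Run Temporal-1WL on the subgraph induced by $S$, starting from $w\mapsto V^d(w,S)$. Then $s$ and $V^{d+2s-1}(u,S)$ determine the multiset of limit colors.*

*Proof.* Entries with flag 1 correspond to events inside $S$, and following them leaves $S$ unchanged. By induction, $V^{d+i}(w,S)$ determines the color of $w$ after $i$ rounds. Suppose two states of size $s$ have equal views of depth $d+2s-1$. By (F1), applied to the disjoint union of the two induced subgraphs, their nodes have the same limit color. By (F2) the two multisets are proportional. Both have size $s$, so they are equal. ∎

### A.2 Sums over the Boundary

From now until the end of Appendix A, components have at most $n$ nodes. Put $d_s=(n+1)^2-s^2$.

Let $g$ map connected sets to a rational vector space. We call $g$ *observable at size $s$* if $V^{d_s}(u,S)$ determines $g(S)$ among states with $|S|=s$. This is vacuous for $s>n$. Multisets are treated as formal sums of their elements.

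Since $d_s=(d_{s+1}+2)+(2s-1)$, Lemma 2 gives the following rule.

**Summation rule.** If $V^{d_{s+1}+2}(w,S)$ determines $\varphi(w,S)$ for states of size $s\le n$, then $\sum_{w\in S}\varphi(w,S)$ is observable at size $s$.

Once the recursion has added a node to $S$, its flags no longer separate the old boundary from the new one. The next lemma shows that it can still sum over the old one. For a sequence of colors $a=(a_1,\dots,a_m)$, with repetitions allowed, define
$$Q_ag(S)=\sum_{z}\ \prod_{i=1}^m e(S,z_i)\ g(S\cup\{z_1,\dots,z_m\}),$$
where the $z_i$ are distinct nodes outside $S$ with $\chi(z_i)=a_i$. Here and below, terms of weight zero are omitted, so $g$ is evaluated only on connected sets.

**Lemma 3.** *If $g$ is observable at size $s+m$, then $Q_ag$ is observable at size $s$.*

*Proof.* For color sequences $a$ of length $m\ge0$ and $c$ of length $j\ge1$, define
$$W_{a;c}\,g(S)=\sum_{z,y}\ \prod_{i=1}^m e(S,z_i)\cdot e(S,y_1)\prod_{l=2}^{j}e(y_{l-1},y_l)\cdot g(S\cup z\cup y).$$
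The $m+j$ nodes are distinct, lie outside $S$, and have the colors prescribed by $a$ and $c$. We prove by induction on $m$ that $W_{a;c}\,g$ is observable at size $s$ whenever $g$ is observable at size $s+m+j$. This suffices, because $Q_a=W_{(a_1,\dots,a_{m-1});(a_m)}$ for $m\geq1$.

Let $m=0$. If $s+j>n$, the function is zero. Otherwise it is a sum over $w\in S$ and over the $j$-step walks from $w$ whose flags are all 0 and whose colors follow $c$. Each walk contributes the value of $g$ at its final state. The contribution of $w$ is determined by $V^{j+d_{s+j}}(w,S)$. As $j+d_{s+j}\le d_{s+1}+1$, the summation rule applies.

Let $m\ge1$. Substituting $e(S\cup z,y_1)=e(S,y_1)+\sum_i e(z_i,y_1)$ gives
$$Q_a\big(W_{\varnothing;c}\,g\big)=W_{a;c}\,g+\sum_{i=1}^m W_{a^{(i)};\,(a_i,c)}\,g,$$
where $a^{(i)}$ is $a$ without its $i$-th entry. The function $W_{\varnothing;c}\,g$ is observable at size $s+m$ by the base case. The operator $Q_a$ and all operators in the last sum are instances of $W$ whose first sequence has length $m-1$. By induction, every term other than $W_{a;c}\,g$ is observable at size $s$. Hence so is $W_{a;c}\,g$. ∎

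### A.3 Counting Regions

The *profile* of a node $r$ is
$$\pi(r)=\big(\chi(r),\{\!\!\{(\lambda(e),\chi(w)): e\text{ joins }r\text{ to }w\}\!\!\}\big).$$
Given a connected set $U$, color each $v\in U$ by
$$\big(\chi(v),\ \{\!\!\{(\lambda(e),\pi(r)): e\text{ joins }v\text{ to }r\notin U\}\!\!\}\big).\tag{3}$$
The *type* $\tau(U)$ is the multiset of limit colors of Temporal-1WL on the subgraph induced by $U$, started from (3). We regard distinct types as linearly independent vectors.

The color (3) is determined by $V^2(v,U)$, and $2s+1\le d_s$ for $s\le n$. By Lemma 2, $\tau$ is observable at every size.

A *region* is a connected set whose boundary nodes have pairwise different colors. The boundary may be empty. Define
$$Z(S)=\sum_{U\supseteq S,\ U\text{ a region}}\tau(U).$$

**Lemma 4.** *$Z$ is observable at every size.*

*Proof.* We use downward induction on $s=|S|$, starting from the vacuous case $s>n$. For $v\in\partial S$, put $e_v=e(S,v)$. This is the number of entries with flag 1 in $V^1(v,S+v)$. Consider the multiset
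$$B(S)=\{\!\!\{(\chi(v),e_v,Z(S+v)):v\in\partial S\}\!\!\}.$$
It is the sum, over events leaving $S$, of the triple of the outer endpoint $v$ with weight $1/e_v$. By the induction hypothesis and the summation rule, $B$ is observable at size $s$. By Lemma 3, so is $Q_aZ$ for every nonempty $a$.

It remains to recover $Z(S)$ from these quantities and $\tau(S)$. The multiset $B(S)$ tells us which of two cases holds.

*Case 1: some color $c$ occurs at least twice in $\partial S$.* Let $v\ne w$ be boundary nodes of color $c$. A region containing $S$ contains $v$ or $w$, since otherwise both would lie on its boundary. Therefore
$$Z(S)=Z(S+v)+Z(S+w)-Z(S+v+w).$$
Multiply by $e_ve_w$ and sum over all ordered pairs of distinct boundary nodes of color $c$:
$$\Big(\sum_{v\ne w}e_ve_w\Big)Z(S)=2\sum_{v\ne w}e_ve_w\,Z(S+v)-Q_{(c,c)}Z(S).$$
The coefficient on the left is positive. Both it and the first sum on the right are determined by $B(S)$. This gives $Z(S)$.

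*Case 2: $S$ is a region.* Any larger region containing $S$ is connected, so it meets $\partial S$. Inclusion-exclusion gives
$$Z(S)=\tau(S)+\sum_{\varnothing\ne Y\subseteq\partial S}(-1)^{|Y|+1}Z(S\cup Y).$$
Each $Y$ is specified by a list $a$ of its colors. The sum defining $Q_aZ(S)$ has just one term, so
$$Z(S\cup Y)=Q_aZ(S)\Big/\prod_{v\in Y}e_v.$$
The color lists and the denominators are determined by $B(S)$. This again gives $Z(S)$. ∎

## B Appendix: Theoretical Results on Expressiveness

### B.1 Proof of Proposition 1

*Proof of the first part.* The base embedding determines $\chi_0$. Suppose $\mathbf h^j$ determines $\chi=\chi_i$. We show that $\mathbf h_x^{j+(n+1)^2}$ determines $\chi_{i+1}(x)$. Let $C$ be the component of $x$.

*Step 1: the regions adjacent to $x$.* Apply Lemma 1 with $d=d_1=(n+1)^2-1$, and then Lemma 4. The embedding determines
$$\sum_{e\text{ joins }x\text{ to }w}\big(Z(\{w\})-Z(\{x,w\})\big)=\sum_{U\text{ a region},\ x\in\partial U}e(U,x)\,\tau(U).$$
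The equality holds because each difference counts the regions that contain $w$ and omit $x$.

In each such region, $x$ is the only boundary node of color $\chi(x)$. By (3), the positive number $e(U,x)$ can therefore be read from $\tau(U)$ and $\chi(x)$. Dividing it out, we obtain
$$D(x)=\{\!\!\{\tau(U):U\text{ a region},\ x\in\partial U\}\!\!\}.$$

*Step 2: recognizing the marked sets.* The type of a region determines $|U|$ and $|\partial U|$, the latter being the number of boundary colors recorded in (3).

The members of $D(x)$ with $|\partial U|=1$ are the types of the components of $C\setminus\{x\}$. Their sizes determine $|C|$. The members with $|\partial U|\ge2$ and $|U|+|\partial U|=|C|$ correspond bijectively to the admissible sets $R\ni x$, through $U=C\setminus R$.

Now let $x'\in C'$ satisfy $\chi(x')=\chi(x)$ and $D(x')=D(x)$, and regard $C,C'$ as disjoint. Match $\{x\}$ with $\{x'\}$, and match the admissible sets containing $x$ with those containing $x'$ according to their types. For each matched pair $R,R'$, the components of $C\setminus R$ and $C'\setminus R'$ have the same multiset of types. Also, $R$ and $R'$ carry the same colors, each once.

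*Step 3: equality of the marked colors.* Fix a matched pair and partition $C\sqcup C'$ as follows. Each $r\in R$ forms a class with the node $r'\in R'$ of the same color. All other nodes are grouped by the limit colors that define the types of their components. We check that this partition is equitable.

- Unmarked nodes in one class agree on their events to unmarked classes by (F1). They agree on their events to marked classes by (3).
- The nodes $r,r'$ agree on their events to each unmarked class. That class has equally many nodes in $C$ and $C'$, and (3) records the events from each of them to the marked node of color $\chi(r)$.
- If $R=\{x\}$, there are no events inside $R$ or $R'$. Otherwise $\pi(r)=\pi(r')$, because these profiles are recorded in the common type. Removing the events to unmarked nodes from the profile leaves the events to marked nodes, whose classes are identified by their colors. So $r,r'$ agree on these too.

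The partition refines the coloring by $\chi$ and the mark. By (F1), $\omega(x,R)=\omega(x',R')$. This holds for every matched pair, so $\chi_{i+1}(x)=\chi_{i+1}(x')$. ∎

*Proof of the second part.* On two components there are at most $2n$ nodes. Each round of Temporal-MWL refines their partition, and the new partition depends only on the old one. It therefore stabilizes within $2n-1$ rounds, and $\mathbf h_x^L(T)$ determines the whole output at $x$.

The only property of $T$ used so far is that (1) aggregates the events before it. The conclusion thus holds at every evaluation time, which gives domination in both tasks.

For strictness, take the $4\times4$ rook's graph and the Shrikhande graph as unattributed static graphs. Both are strongly regular with parameters $(16,6,2,2)$. With one color there are no admissible sets. For every $x$, the partition into $x$, its neighbors and the remaining nodes is equitable, with the same counts in both graphs. So Temporal-MWL gives all 32 nodes the same output.

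Every node of the rook's graph lies in a 4-clique. No node of the Shrikhande graph does, since its neighborhoods are hexagons. By Lemma 5 below, four layers separate every node of one graph from every node of the other. This distinguishes the graphs. In their disjoint union, it also distinguishes a candidate link in one component from a candidate link in the other. ∎

**Lemma 5.** *In a simple static graph, $\mathbf h_x^L(T)$ determines the number of $L$-cliques containing $x$.*

*Proof.* By Lemma 1 it determines $V^L(x,\{x\})$. In this view, count the walks $x=v_0,\dots,v_{L-1}$ with all flags 0 such that each state $(v_j,\{v_0,\dots,v_j\})$ has exactly $j$ entries with flag 1. These walks are the orderings of $L$-cliques that begin at $x$. Divide by $(L-1)!$. ∎

*Remark.* For $n\ge4$, simulating even the first round requires $L\ge n-1$. On a cycle with more than $L$ nodes, a walk of at most $L$ steps repeats a node exactly when its lift to the infinite path does. By induction on the layers, static cycles of lengths $n-1$ and $n$ thus receive the same node embeddings when $L\le n-2$. By (F2), marking one node separates them.

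### B.2 Proof of Corollary 1

*Proof.* PSWL [4] starts from $\kappa_0(u,v)=\mathbb 1[u=v]$ and iterates
$$\kappa_{i+1}(u,v)=\big(\kappa_i(u,v),\ \kappa_i(v,v),\ \{\!\!\{\kappa_i(u,w):w\text{ adjacent to }v\}\!\!\}\big).$$
It outputs the multiset, over $u$, of the multisets of stable colors $\kappa(u,\cdot)$.

Let $\chi$ be the stable Temporal-MWL coloring of the two graphs. Let $\psi(u,v)$ be the limit color of $v$ starting from $\chi$ with $u$ marked. Then $\psi(u,v)$ determines $\mathbb 1[u=v]$, the multiset of $\psi(u,w)$ over neighbors $w$ of $v$, and $\chi(v)$. By stability, $\chi(v)$ determines $\omega(v,\{v\})=\psi(v,v)$. By induction, $\psi(u,v)$ determines every $\kappa_i(u,v)$.

If $\chi(u)=\chi(u')$, then (F2) shows that the multisets $\psi(u,\cdot)$ and $\psi(u',\cdot)$ are proportional. The marked color occurs once in each, so they are equal. Hence Temporal-MWL is at least as expressive as PSWL. Proposition 1 finishes the proof, since its separating graphs are connected, simple and static. ∎

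### B.3 Proof of Proposition 2

*Proof of the upper bound.* Fix two temporal graphs. Call a function on tuples of at most $L$ nodes *definable* if each of its values is characterized by one $\mathsf C^L$ formula in both graphs. All ranges are finite, so the following closure properties hold:

- a function of definable functions is definable;
- a definable unary function can be evaluated at any variable, by permuting variable names;
- if $f(\bar x,y)$ is definable, so is the multiset of its values over $y$, by counting quantifiers.

We show that $u\mapsto\mathbf h_u^k(t)$ is definable for $k\le L$, by induction on $t$ and then on $k$. The base update and the multiset in (2) aggregate definable unary functions over events, which takes two variables. It remains to treat the revision. For $0\le j\le k-1$, put
$$F_j(x_0,\dots,x_j)=\mathbf r^{k-j}_{x_j}(t,\{x_0,\dots,x_{j-1}\}).$$

For $j=k-1$, the recursive entries in (1) are zero. The input multiset with its flags erased is then a definable function of $x_j$ alone. Its entries with flag 1 are determined by the equalities and event labels among $x_0,\dots,x_j$, together with their base embeddings at $t$ and $t^-$. The remaining entries have flag 0. So $F_{k-1}$ is definable without an additional variable.

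For $j<k-1$, the input to $F_j$ is determined by the multiset, over nodes $y$, of the following data: the value $F_{j+1}(x_0,\dots,x_j,y)$, the labels between $x_j$ and $y$, the lower-layer embeddings of $y$ at $t$ and $t^-$, and the flag. These are functions of $j+2\le L$ nodes. By downward induction, $F_0$ is definable.

Thus the full embedding history of a node is definable. Graphs that satisfy the same $\mathsf C^L$ sentences have equally many nodes with each history, so RTRGN does not distinguish them. ∎

*Proof of the lower bound.* Neuen [7, Theorem 1.3 of the arXiv version] proved that, for $k\ge1$, the number of copies of a graph $F$ is invariant under $k$-WL equivalence if and only if every homomorphic image of $F$ has treewidth at most $k$.

The clique $K_L$ has treewidth $L-1$. So for $L\ge3$ there are simple graphs that are $(L-2)$-WL equivalent and have different numbers of $L$-cliques. Give all their edges one label. Temporal-$(L-2)$WL does not distinguish them. By Lemma 5, their multisets of $L$-layer embeddings differ. ∎

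### B.4 Proof of Proposition 3

*Proof.* Take $\chi$ to be the attribute coloring. Let $P=(v_0,\dots,v_j)$ be a path starting at a principal node, and let $S$ be its node set. Let $K$ be the component containing $v_j$ after $v_0,\dots,v_{j-1}$ are deleted.

The *piece* of $P$ is $K$, rooted at $v_j$, together with a stub labeled $(\lambda(e),i)$ for each event $e$ from $K$ to an earlier node $v_i$. The stub is attached at the endpoint in $K$.

We claim that $j$, the label of the last step if there is one, and $V^{2p-j}(v_j,S)$ determine the piece up to isomorphism. We use downward induction on $j\le p-1$. The view always has depth at least $p+1$.

*Stubs at $v_j$.* Every event has an auxiliary endpoint, and an interior auxiliary node of $P$ has both its events on $P$. So $S$ induces just the path, unless $v_j$ is auxiliary and its second event returns to some $v_i$ with $i\le j-3$.

This exception is visible as a second entry with flag 1. The label of that event is the one left after removing the label of the last step. If $i=0$, then $S$ induces a cycle, and no node has exactly one event inside $S$. If $i>0$, then $v_0$ is the only such node, and its distance from $v_j$ inside $S$ is $i+1$. Following entries with flag 1 in the view therefore determines $i$. All stubs at $v_j$ are now known.

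*The rest of the piece.* An entry with flag 0 extends $P$ to a path $(P,w)$. There are no such entries when $j=p-1$. By induction, the entry determines the piece of $(P,w)$, which is the component of $K-v_j$ containing $w$, with its stubs.

Forget the roots of these pieces. Each component of $K-v_j$ then occurs once for each of its stubs with index $j$. This number is positive and depends only on the isomorphism type of the component with its stubs. Dividing by it gives the multiset of these isomorphism types. Attaching their stubs with index $j$ to $v_j$ reconstructs the piece of $P$, which proves the claim.

For $j=0$, the piece is the rooted component of $v_0$. By Lemma 1, $\mathbf h^L_{v_0}(T)$ determines it.

Finally, suppose two graphs have the same multiset of embeddings. For each isomorphism type of component, they have equally many principal nodes lying in components of that type. Every component contains a principal node, so they have equally many components of each type. Hence they are isomorphic. ∎
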